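# Simultaneous Pointwise Gaussian Comparison for Occupation Processes with Applications in Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-tail chaining bounds the occupation process $Z_\tau(f)=\tau^{-1/2}\int_0^\tau(f(X_s)-\pi(f))\,ds$ by two complexity terms, one for the long-run variance and one for the uniform norm. We determine when the second term is needed. For a stationary reversible Markov chain on a finite set, let $C_P$ be the Poincaré constant, $T_x$ the hitting time of $x$, and $G$ the Gaussian limit of $Z_\tau$. Put
$$
\Theta:=\max_{r>0}\ r\,\pi\{x:\mathbb E_\pi T_x\ge r\}.
$$
We prove that, for every function class and every horizon, $Z_\tau$ and $G$ have the same simultaneous pointwise envelopes at confidence $1-\delta$, for $\delta$ below a universal threshold, up to a universal factor and the additive term
$$
\frac{\Theta+C_P\log(e/\delta)}{\sqrt\tau}\,\|f-\pi(f)\|_\infty .
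$$
A corresponding two-sided comparison holds for all moments of the supremum. The parameter $\Theta$ is optimal for each chain, up to constant factors and $O(C_P)$. Hence the uniform-norm complexity can be deleted, for all classes, exactly when $\Theta=O(C_P)$. For scalar diffusions this removes the uniform-norm functional from the envelope of Hu and Simchi-Levi (2026) and gives a converse. The proof combines Dynkin's isomorphism with a multiscale Leibniz estimate for the square of the Gaussian free field.

## 1 Introduction

Many estimators for an ergodic Markov process are time averages of an observable that is chosen after the trajectory has been seen. Their analysis calls for one event on which all observables are controlled, each at its own scale. We call a deterministic function $M:\mathcal F\to[0,\infty]$ a *$\delta$-envelope* of a process $(Y(f))_{f\in\mathcal F}$ if
$$
\mathbb P\{|Y(f)|\le M(f)\text{ for every }f\in\mathcal F\}\ge1-\delta .
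$$

Hu and Simchi-Levi (2026), extending work of Xu (2026), constructed such envelopes for mixed-tail processes. For the occupation process of a stationary scalar diffusion, their envelope is
$$
C\Big\{\Phi_1(f)+\Phi_2(f)+v_1(f)\log\frac e\delta+v_2(f)\sqrt{\log\frac e\delta}\Big\}.\tag{1.1}
$$
Here $v_1(f)=C_P\|f-\pi(f)\|_\infty/\sqrt\tau$, and $v_2(f)$ is $\sqrt2$ times the long-run standard deviation. The terms $\Phi_1$ and $\Phi_2$ are pointwise Fernique–Talagrand functionals for the two associated metrics. Their argument also applies to reversible chains.

Three of the four terms in (1.1) have an evident origin. The last two occur in Bernstein's inequality for a single observable, and $\Phi_2$ controls the Gaussian limit. The term $\Phi_1$ is produced by chaining, and it can be very large. For the empirical distribution function it is infinite at all but countably many points, whatever prior is used. We ask: *for which Markov processes can $\Phi_1$ be deleted from (1.1), and what must replace it otherwise?*

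The answer depends on the weak $L^1(\pi)$ norm $\Theta$ of the mean hitting times. Our main result states that, for every finite reversible chain, every class $\mathcal F$, and all $\tau>0$ and $p\ge1$,
$$
\Big\|\sup_{f\in\mathcal F}|Z_\tau(f)|\Big\|_{L^p}+\Delta_p\ \asymp\ \Big\|\sup_{f\in\mathcal F}|G(f)|\Big\|_{L^p}+\Delta_p,
\qquad
\Delta_p:=\frac{\Theta+pC_P}{\sqrt\tau}\sup_{f\in\mathcal F}\|f-\pi(f)\|_\infty ,\tag{1.2}
$$
with universal constants. It follows that $\Phi_1(f)$ can be replaced by $(\Theta/C_P)v_1(f)$, a quantity that does not depend on the class. Conversely, every chain with $\Theta\gg C_P$ has a class of indicators for which a term of this size is necessary.

For scalar diffusions, (1.2) holds with $C_P$ in place of $\Theta$. Thus (1.1) remains true without $\Phi_1$. The reverse half of (1.2) shows that no envelope of the diffusion process can improve on the Gaussian envelopes by more than a constant factor and the term $v_1(f)\log(e/\delta)$.

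The proof does not chain the increments of $Z_\tau$. The isomorphism of Dynkin (1984) relates the occupation density to a Gaussian field and a quadratic chaos, the centered square of the free field. We expand this chaos by the classical Leibniz rule on a nested sequence of electrical networks, one for each scale of hitting times. After truncation, each piece is conditionally Gaussian and is dominated by a multiple of the free field. The truncation errors sum to $O(\Theta+C_P)$ in $L^1(\pi)$. An inequality of Adamczak, Latała and Meller (2020) then gives all moments.

The closest asymptotic result is due to van der Vaart and van Zanten (2005). They proved that an $L^1$-bounded class is Donsker for a scalar diffusion if and only if it is pregaussian. Section 4 gives a two-sided, finite-horizon counterpart for bounded observables. Aeckerle-Willems and Strauch (2021) obtained finite-horizon upper bounds under entropy conditions, and Rohde and Strauch (2010) studied uniform limit theorems in higher dimensions.

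For chains, the closest result is that of Rao (2025). He bounds a discrete-time sum in a $k$-dimensional normed space by a Gaussian mean plus a multiple of $k$ times the relaxation time. The remainder in (1.2) is free of that dimension, and the Gaussian term has the exact limiting covariance. Bernstein inequalities for single observables (Lezaud, 2001; Gao, Guillin and Wu, 2014; Zhu, 2026) produce a second complexity term when they are chained as in Dirksen (2015). Regeneration inequalities (Adamczak, 2008) leave an expected supremum to be estimated.

The transfer of Gaussian estimates to local times through isomorphism theorems is developed in Marcus and Rosen (2006) and Ding, Lee and Peres (2012). Xu (2026) applies it to envelopes indexed by vertices. To our knowledge, neither the comparison (1.2) for arbitrary classes nor the role of $\Theta$ has appeared before.

**Paper Structure.** Section 2 states the comparison theorems for chains, and Section 3 shows that they are optimal. Section 4 treats scalar diffusions, and Section 5 discusses the scope of the results. External tools and the proofs of the theorems are in the appendices. Throughout, $C$ and $c$ denote positive universal constants, and $\asymp$ means equality up to such constants.

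## 2 Gaussian Comparison for Reversible Markov Chains

In this section, $X$ is an irreducible continuous-time chain on a finite set $S$ with $|S|\ge2$. It has generator $\mathcal L$, is reversible with respect to $\pi$, and starts from $\pi$. We write
$$
\langle\phi,\psi\rangle:=\pi(\phi\psi),\qquad \bar f:=f-\pi(f),\qquad \mathcal E(\phi,\psi):=-\langle\phi,\mathcal L\psi\rangle,\qquad \mathcal E(\phi):=\mathcal E(\phi,\phi).
$$
Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\mathcal L$, with orthonormal eigenfunctions $e_0=1,e_1,\ldots$. The Poincaré constant is $C_P=1/\lambda_1$.

Let $g,g_0,g_1,\ldots$ be independent standard normal variables, independent of $X$. Define the occupation density and its Gaussian counterpart by
$$
L_t(x):=\frac1{\pi(x)}\int_0^t\mathbf 1\{X_s=x\}\,ds,\qquad \Gamma:=\sum_{i\ge1}\sqrt{2/\lambda_i}\,g_ie_i .
$$
Then $Z_\tau(f)=\langle\bar f,L_\tau\rangle/\sqrt\tau$. Its limit in law is $G(f):=\langle\bar f,\Gamma\rangle$, and $\mathcal V_\pi(f)^2:=\mathbb EG(f)^2$ is the long-run variance.

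With $T_x:=\inf\{t\ge0:X_t=x\}$, put
$$
h(x):=\mathbb E_\pi T_x=\sum_{i\ge1}\frac{e_i(x)^2}{\lambda_i},\qquad \Theta:=\max_{r>0}\ r\,\pi\{h\ge r\}.\tag{2.1}
$$
The spectral formula for $h$ is standard (Aldous and Fill, 2002, Chapters 2–3).

For a class $\mathcal F$ and a process $Y$, write $\|Y\|_{\mathcal F}:=\sup_{f\in\mathcal F}|Y(f)|$ and $\|Y\|_{\mathcal F,p}:=(\mathbb E\|Y\|_{\mathcal F}^p)^{1/p}$. The three parameters of the class are
$$
\gamma(\mathcal F):=\mathbb E\|G\|_{\mathcal F},\qquad V(\mathcal F):=\sup_{f\in\mathcal F}\mathcal V_\pi(f),\qquad U(\mathcal F):=\sup_{f\in\mathcal F}\|\bar f\|_\infty .
$$

**Theorem 2.1 (Two-sided comparison).** *Let $U(\mathcal F)<\infty$, $\tau>0$ and $p\ge1$, and put $\Delta_p:=U(\mathcal F)(\Theta+pC_P)/\sqrt\tau$. Then*
$$
\|Z_\tau\|_{\mathcal F,p}\le C\big\{\gamma(\mathcal F)+\sqrt p\,V(\mathcal F)+\Delta_p\big\},\tag{2.2}
$$
$$
\gamma(\mathcal F)+\sqrt p\,V(\mathcal F)\le C\big\{\|Z_\tau\|_{\mathcal F,p}+\Delta_p\big\}.\tag{2.3}
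$$

Since $\|G\|_{\mathcal F,p}\asymp\gamma(\mathcal F)+\sqrt p\,V(\mathcal F)$, this is (1.2). The remainder involves no entropy of the class. We may therefore rescale each observable separately, which gives a pointwise statement.

**Theorem 2.2 (Equivalence of envelopes).** *There is a universal $\delta_0\in(0,1/2)$ with the following property. Let $\mathcal F$ be any class, $\tau>0$ and $0<\delta\le\delta_0$. Put*
$$
R_\delta(f):=\frac{\Theta+C_P\log(e/\delta)}{\sqrt\tau}\,\|\bar f\|_\infty .
$$

*(i) If $M$ is a $\delta$-envelope of $G$, then $C(M+R_\delta)$ is a $\delta$-envelope of $Z_\tau$.*

*(ii) If $M$ is a $\delta$-envelope of $Z_\tau$, then $C(M+R_\delta)$ is a $\delta$-envelope of $G$.*

To compare with (1.1), suppose that $0\in\mathcal F$ and that $\mathcal F$ carries a $\sigma$-field for which $d_2(f,f'):=\sqrt2\,\mathcal V_\pi(f-f')$ is jointly measurable. For a fixed probability measure $\mu$ on $\mathcal F$, define
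$$
v_1(f):=\frac{C_P\|\bar f\|_\infty}{\sqrt\tau},\qquad v_2(f):=d_2(f,0),\qquad
\Phi_2(f):=\int_0^{4v_2(f)}\sqrt{\log\frac1{\mu(B_{d_2}(f,r))}}\,dr .
$$

**Corollary 2.3.** *For all $\tau>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
|Z_\tau(f)|\le C\Big\{\Phi_2(f)+v_2(f)\sqrt{\log\frac e\delta}+v_1(f)\Big(\frac\Theta{C_P}+\log\frac e\delta\Big)\Big\}.
$$

For a small class, $\Phi_1(f)$ may be less than $(\Theta/C_P)v_1(f)$. The pointwise minimum of the two envelopes is then valid with failure probability $2\delta$. The proofs for this section are in Appendix B.

## 3 Optimality of the Hitting-Time Term

In this section, we show that $\Theta$ is needed in both directions of Theorem 2.1. This holds for each individual chain, however large a constant is allowed in front of the main term.

**Theorem 3.1.** *Fix a chain as in Section 2 and a number $K\ge1$. Put $\varepsilon:=(200K)^{-4}$.*

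*(i) If $\varepsilon\Theta\ge32C_P$, there are $\tau>0$ and a class $\mathcal F\ni0$ of indicator functions such that*
$$
\mathbb P\Big\{\|Z_\tau\|_{\mathcal F}\ge K\gamma(\mathcal F)+\frac{\varepsilon\Theta}{8\sqrt\tau}\Big\}\ge\frac12 .
$$

*(ii) There are $\tau>0$ and a class $\mathcal F$ of functions bounded by one such that*
$$
\gamma(\mathcal F)\ge K\,\mathbb E\|Z_\tau\|_{\mathcal F}+\frac{\Theta}{8K\sqrt\tau}.
$$

Let $K_*$ be the infimum of the numbers $K\ge1$ for which $K(\Phi_2+v_1+v_2)$ is a $\frac14$-envelope of $Z_\tau$ for all classes, priors and horizons. It measures the cost of deleting $\Phi_1$ from (1.1).

**Corollary 3.2.** *For every chain as in Section 2,*
$$
c\,(1+\Theta/C_P)^{1/5}\le K_*\le C\,(1+\Theta/C_P).
$$
*Thus $\Phi_1$ can be deleted with a common constant over a family of chains if and only if $\Theta/C_P$ is bounded over that family.*

By Markov's inequality, $\Theta\le\pi(h)=\sum_{i\ge1}\lambda_i^{-1}$, which is Kemeny's constant. Equality holds for transitive chains, because $h$ is then constant. For simple random walk on $(\mathbb Z/n\mathbb Z)^d$ with $d$ fixed, the ratio $\Theta/C_P$ therefore has order $1$ when $d=1$, order $\log n$ when $d=2$, and order $n^{d-2}$ when $d\ge3$. On these tori, $\Phi_1$ can be deleted only in dimension one.

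The proofs for this section are in Appendix C.

## 4 Pointwise Envelopes for Scalar Diffusions

In this section, $X$ is the stationary solution of $dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s$, and $a:=\sigma^2$.

**Assumption 4.1.** The functions $b$ and $\sigma$ are locally Lipschitz, and $a>0$. There is a probability density $\pi(x)\propto a(x)^{-1}\exp(\int_0^x2b/a)$, and $1/(a\pi)$ has infinite integral over each half-line. For some $C_P<\infty$ and all locally absolutely continuous $\phi\in L^2(\pi)$,
$$
\operatorname{Var}_\pi(\phi)\le\frac{C_P}2\int a\,(\phi')^2\,\pi\,dx .
$$

The coefficient assumption of Hu and Simchi-Levi (2026, Section 4) implies Assumption 4.1. For bounded Borel $f$, the Gaussian limit $G(f)$ has variance
$$
\mathcal V_\pi(f)^2=4\int\Big(\int_x^\infty\bar f\,\pi\,dy\Big)^2\frac{dx}{a(x)\pi(x)} .
$$
We use the version $G(f)=\langle\bar f,\Gamma\rangle$, where $\Gamma$ is the Gaussian element of $L^1(\pi)$ constructed in Appendix D.

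**Theorem 4.2.** *Under Assumption 4.1, Theorems 2.1 and 2.2 and Corollary 2.3 hold for classes of bounded Borel functions, with $\Theta$ replaced by $C_P$. In particular, for every prior $\mu$, $\tau>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
|Z_\tau(f)|\le C\Big\{\Phi_2(f)+v_1(f)\log\frac e\delta+v_2(f)\sqrt{\log\frac e\delta}\Big\}.\tag{4.1}
$$

The constant does not depend on $b$ or $\sigma$, and the class need not be separable in the uniform norm. The proof, given in Appendix D, relies on $\Theta$ being a *weak* $L^1$ norm. Kemeny's constant would not suffice, since $\sum_i\lambda_i^{-1}=\infty$ already for the Ornstein–Uhlenbeck process.

We illustrate (4.1) on the class for which (1.1) is vacuous. Let $F$ be the distribution function of $\pi$, let $\widehat F_\tau$ be its occupation estimator, and put $w:=\min\{F,1-F\}$.

**Corollary 4.3.** *With probability at least $1-\delta$, every $x\in\mathbb R$ satisfies*
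$$
|\widehat F_\tau(x)-F(x)|\le C\sqrt{\frac{C_P\,w(x)}\tau\Big(\log\log\frac e{w(x)}+\log\frac e\delta\Big)}+\frac{C\,C_P}\tau\log\frac e\delta .
$$

By contrast, distinct centered indicators of half-lines are at uniform distance at least $1/2$. Hence $\Phi_1$ is infinite at each such indicator that is not an atom of its prior.

## 5 Discussion

For reversible chains, the uniform-norm chaining functional can be replaced by a term that depends only on the chain and on the size of the observable. Apart from that term, finding envelopes for the occupation process is the same problem as finding them for its Gaussian limit. Hu and Simchi-Levi (2026) point out that lower bounds cannot follow from an increment inequality alone. For occupation processes, reversibility supplies the additional structure.

We do not claim that the prior-based Gaussian envelope is minimal. Any sharper Gaussian envelope transfers through Theorem 2.2. The exponent $1/5$ in Corollary 3.2 has not been optimized. Finally, the isomorphism uses both reversibility and continuous time, and we do not know the analogous criterion for nonreversible or discretely observed processes.

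## Appendix A Mathematical Tools

**Lemma A.1** (see Ledoux and Talagrand, 1991, Chapter 3). *Let $Y$ be a centered Gaussian vector in a separable Banach space. Let $N=\sup_{\ell}|\ell(\cdot)|$ for a bounded family of continuous linear functionals, and put $\varsigma^2:=\sup_\ell\mathbb E\ell(Y)^2$.*

*(i) We have $\varsigma\le2\,\mathbb EN(Y)$, and $\|N(Y)\|_{L^p}\asymp\mathbb EN(Y)+\sqrt p\,\varsigma$ for $p\ge1$.*

*(ii) If $\mathbb P\{N(Y)>1\}\le1/2$, then $\mathbb EN(Y)\le C$.*

*(iii) In finite dimensions, let $Y'$ be centered Gaussian with $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$. Then $Y'$ has the law of $Y$ plus an independent centered Gaussian vector. Hence $\|N(Y)\|_{L^p}\le\|N(Y')\|_{L^p}$.*

**Lemma A.2** (Adamczak, Latała and Meller, 2020, Theorem 4 and Remark 9). *Let $(a_{ij})$ be a finite symmetric matrix with entries in a seminormed space, and let $g_{ij}$ be independent standard normal variables. For $p\ge1$,*
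$$
\Big(\mathbb E\Big\|\sum_{i,j}a_{ij}(g_ig_j-\delta_{ij})\Big\|^p\Big)^{1/p}\le C\,(I_1+I_2+I_3+I_4+I_5),
$$
*where, with suprema taken over Euclidean unit balls,*
$$
I_1=\mathbb E\Big\|\sum a_{ij}(g_ig_j-\delta_{ij})\Big\|,\qquad I_2=\mathbb E\Big\|\sum a_{ij}g_{ij}\Big\|,\qquad I_3=\sqrt p\sup_{(x_{ij})}\Big\|\sum a_{ij}x_{ij}\Big\|,
$$
$$
I_4=\sqrt p\,\sup_x\mathbb E\Big\|\sum a_{ij}x_ig_j\Big\|,\qquad I_5=p\sup_{x,y}\Big\|\sum a_{ij}x_iy_j\Big\| .
$$

The cited statement omits the diagonal from $I_2$. Including it can only increase $I_2$, by Jensen's inequality.

**Lemma A.3** (Hu and Simchi-Levi, 2026, Section 2; Talagrand, 1987). *Let $\mathcal F\ni0$ be finite. For every prior $\mu$ and every $\delta\in(0,1)$, the function $C(\Phi_2+v_2\sqrt{\log(e/\delta)})$ is a $\delta$-envelope of $G$. Moreover, some prior satisfies $\sup_{\mathcal F}(\Phi_2+v_2)\le C\gamma(\mathcal F)$.*

**Lemma A.4** (Feynman–Kac formula). *For a chain as in Section 2 and $w:S\to\mathbb R$, we have $\mathbb Ee^{\langle w,L_t\rangle}=\langle1,e^{t(\mathcal L+w)}1\rangle$. Let*
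$$
\Lambda(w):=\max\{\langle w,\phi^2\rangle-\mathcal E(\phi):\pi(\phi^2)=1\},
$$
*and let $\phi_w$ be a maximizer. Then, by the spectral theorem,*
$$
\pi(\phi_w)^2e^{t\Lambda(w)}\le\mathbb Ee^{\langle w,L_t\rangle}\le e^{t\Lambda(w)} .
$$

**Lemma A.5** (Muckenhoupt, 1972). *If a measure $\nu$ on $(0,\infty)$ satisfies $\sup_{y>0}y\,\nu([y,\infty))\le D$, then $\int(\phi-\phi(0))^2d\nu\le4D\int_0^\infty(\phi')^2dy$ for every locally absolutely continuous $\phi$ on $[0,\infty)$.*

## Appendix B Proofs in Section 2

Fix $\mathcal F$ and abbreviate its parameters to $\gamma,V,U$. Define the seminorm $N(\phi):=\sup_{f\in\mathcal F}|\langle\bar f,\phi\rangle|$ on $\mathbb R^S$. It vanishes on constants, and
$$
N(L_\tau)=\sqrt\tau\,\|Z_\tau\|_{\mathcal F},\qquad N(\phi)\le U\pi(|\phi|),\qquad N(\phi)\le V\mathcal E(\phi)^{1/2}.\tag{B.1}
$$
Put $\Theta_*:=2(\Theta+C_P)$.

### B.1 The massive free field and its traces

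Equip $\mathbb R^S$ with the inner product $\mathcal E_*:=\mathcal E+C_P^{-1}\langle\cdot,\cdot\rangle$. The functions $\tilde e_i:=e_i/\sqrt{\lambda_i+\lambda_1}$, $i\ge0$, form an orthonormal basis. Let $\eta:=\sum_{i\ge0}g_i\tilde e_i$, and let $\eta'$ be an independent copy. Then $\mathbb E\,\mathcal E_*(\eta,\psi)^2=\mathcal E_*(\psi)$ for every $\psi$. Since $\operatorname{Cov}\bar\eta\preceq\operatorname{Cov}\Gamma$, Lemma A.1 gives
$$
\mathbb EN(\eta)\le\gamma,\qquad\|N(\eta)\|_{L^p}\le C(\gamma+\sqrt p\,V).
$$
By (2.1), the variance $q(x):=\mathbb E\eta(x)^2$ satisfies $h/2\le q\le C_P+h$. Treating $r\le2C_P$ and $r>2C_P$ separately, we get
$$
\pi\{q>r\}\le\Theta_*/r,\qquad r>0.\tag{B.2}
$$

For $A\subseteq S$ with hitting time $T_A$, let
$$
H_A\phi(x):=\mathbb E_x\big[e^{-T_A/C_P}\phi(X_{T_A})\big],\qquad H_\varnothing:=0 .
$$
This is a sub-Markov kernel. The function $H_A\phi$ depends only on $\phi|_A$, equals $\phi$ on $A$, and is annihilated by $\mathcal L-C_P^{-1}$ off $A$. Hence $H_A$ is the $\mathcal E_*$-orthogonal projection whose kernel is $\{\phi:\phi|_A=0\}$.

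Adjoin a vertex $\partial$ at which all functions vanish. For a pair $e=\{x,y\}\subseteq A\cup\{\partial\}$ with a fixed orientation, put $\nabla_e\phi:=\phi(x)-\phi(y)$ and $\hat\phi_e:=(\phi(x)+\phi(y))/2$. There are conductances $c_e^A\ge0$ such that
$$
\mathcal E_*(H_A\phi,\psi)=\sum_ec_e^A\,\nabla_e\phi\,\nabla_e\psi .\tag{B.3}
$$
This is the usual network reduction. The matrix of $\mathcal E_*$ has nonpositive off-diagonal entries and nonnegative row sums. Eliminating one vertex by a Schur complement preserves both properties, and eliminating all of $S\setminus A$ gives (B.3).

Since $\pi(\psi)=C_P\,\mathcal E_*(\psi,1)$ for every $\psi$, formula (B.3) yields
$$
\pi(H_A(\phi^2))=C_P\sum_{x\in A}c^A_{\{x,\partial\}}\phi(x)^2\le C_P\,\mathcal E_*(H_A\phi)\le C_P\,\mathcal E_*(\phi).\tag{B.4}
$$

For edge weights $\omega=(\omega_e)$, define the $\mathcal E_*$-self-adjoint operator $J_A^\omega$ by
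$$
\mathcal E_*(J_A^\omega\phi,\psi)=\sum_ec_e^A\,\omega_e\,\nabla_e\phi\,\nabla_e\psi .
$$
The Leibniz rule $\nabla_e(\phi\psi)=\hat\phi_e\nabla_e\psi+\hat\psi_e\nabla_e\phi$ becomes
$$
H_A(\phi\psi)=J_A^{\hat\phi}\psi+J_A^{\hat\psi}\phi .\tag{B.5}
$$
For deterministic $\omega$, the Cauchy–Schwarz inequality and (B.3) give
$$
\mathbb E\,\mathcal E_*(J_A^\omega\eta,\psi)^2=\mathcal E_*(J_A^\omega\psi)\le\sum_ec_e^A\,\omega_e^2\,(\nabla_e\psi)^2 .\tag{B.6}
$$

### B.2 The square of the free field

From now on, for a level $\rho>0$, we write $A:=\{q\le\rho\}$ and $N_\rho(\phi):=N(H_A\phi)$. The next lemma is the main step.

**Lemma B.1.** *For every $\rho>0$, we have $\mathbb EN_\rho(\eta\eta')\le C(\sqrt\rho\,\gamma+U\Theta_*)$.*

*Proof.* Put $\rho_k:=4^{-k}\rho$ and $A_k:=\{q\le\rho_k\}$. Write $H_k$, $J_k^\omega$ and $c^k_e$ for the objects attached to $A_k$. The sets $A_k$ decrease and are eventually empty. Hence $H_{k+1}H_k=H_kH_{k+1}=H_{k+1}$, and $H_0=\sum_{k\ge0}(I-H_{k+1})H_k$.

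Define $W_k^\omega:=(I-H_{k+1})J_k^\omega\eta'$. By (B.5) and the symmetry between $\eta$ and $\eta'$,
$$
\mathbb EN_\rho(\eta\eta')\le2\sum_{k\ge0}\mathbb EN(W_k^{\hat\eta}).\tag{B.7}
$$
Fix $k$. For $\psi\in\mathbb R^S$, put $\psi^\circ:=(I-H_{k+1})\psi$. For deterministic $\omega$, (B.6) and (B.3) give
$$
\mathbb E\,\mathcal E_*(W_k^\omega,\psi)^2\le\sum_ec_e^k\omega_e^2(\nabla_e\psi^\circ)^2,
\qquad
\sum_ec_e^k(\nabla_e\psi^\circ)^2=\mathcal E_*((H_k-H_{k+1})\psi)\le\mathcal E_*(H_k\psi).\tag{B.8}
$$
Split $\hat\eta=\omega'+\omega''$, where $\omega'_e:=\hat\eta_e\mathbf 1\{\hat\eta_e^2\le2^{-k}\rho\}$. Then $W_k^{\hat\eta}=W_k^{\omega'}+W_k^{\omega''}$.

Given $\eta$, the field $W_k^{\omega'}$ is centered Gaussian. By (B.8), its covariance is at most $2^{-k}\rho\operatorname{Cov}\eta$. Lemma A.1(iii) gives
$$
\mathbb EN(W_k^{\omega'})\le2^{-k/2}\sqrt\rho\,\gamma .
$$

We bound $W_k^{\omega''}$ in $L^1(\pi)$. For $e\subseteq A_k\cup\{\partial\}$, the normal variable $\hat\eta_e$ has variance at most $\rho_k$. Therefore
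$$
\mathbb E(\omega_e'')^2\le\frac{\mathbb E\hat\eta_e^4}{2^{-k}\rho}\le3\cdot2^{-k}\rho_k .
$$
Let $\psi_x$ represent evaluation at $x$ with respect to $\mathcal E_*$. Since $H_k$ is sub-Markov and uses only values on $A_k$, we have $\mathcal E_*(H_k\psi_x)=\mathbb E(H_k\eta(x))^2\le\rho_k$ for every $x\in S$. Apply (B.8) conditionally on $\eta$ and take expectations to get
$$
\mathbb E\,W_k^{\omega''}(x)^2\le3\cdot2^{-k}\rho_k^2 .
$$
The field $W_k^{\omega''}$ vanishes on $A_{k+1}$, and $\pi(A_{k+1}^c)\le4\Theta_*/\rho_k$ by (B.2). Hence (B.1) gives
$$
\mathbb EN(W_k^{\omega''})\le4\sqrt3\cdot2^{-k/2}\,U\Theta_* .
$$
Summing both bounds in (B.7) proves the lemma. ∎

**Lemma B.2.** *For $\rho>0$ and $p\ge1$,*
$$
\|N_\rho(\eta^2-q)\|_{L^p}\le C\big\{\sqrt\rho\,(\gamma+\sqrt p\,V)+U(\Theta+pC_P)\big\}.
$$

*Proof.* We apply Lemma A.2 with $a_{ij}=\tilde e_i\tilde e_j$ and the seminorm $N_\rho$.

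*The term $I_1$.* The field $\eta^2-\eta'^2$ has the law of $2\eta\eta'$. Jensen's inequality gives $I_1\le2\,\mathbb EN_\rho(\eta\eta')$, and Lemma B.1 applies.

*The terms $I_2$ and $I_3$.* The Gaussian field $Y:=\sum g_{ij}\tilde e_i\tilde e_j$ has the same covariance as $\eta\eta'$. By (B.5), (B.6) and $\mathbb E\hat\eta_e^2\le\rho$,
$$
\mathbb E\,\mathcal E_*(H_A(\eta\eta'),\psi)^2\le4\rho\,\mathcal E_*(\psi).
$$
Thus $\operatorname{Cov}(H_AY)\preceq4\rho\operatorname{Cov}\eta$. It follows that $I_2\le2\sqrt\rho\,\gamma$ and
$$
I_3=\sqrt p\,\sup_{f\in\mathcal F}\|\langle\bar f,H_AY\rangle\|_{L^2}\le2\sqrt{p\rho}\,V .
$$

*The term $I_4$.* We have $I_4=\sup\{\mathbb EN_\rho(\phi\eta):\mathcal E_*(\phi)\le p\}$. Given such a $\phi$, let $\phi_1$ be $\phi$ clipped to $[-\sqrt\rho,\sqrt\rho]$. Then $\mathcal E_*(\phi_1)\le p$. On $A$, we have $\mathbb E|(\phi-\phi_1)\eta|\le\sqrt\rho\,|\phi-\phi_1|\le\phi^2$. Hence (B.1) and (B.4) give
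$$
\mathbb EN_\rho((\phi-\phi_1)\eta)\le U\pi(H_A(\phi^2))\le pUC_P .
$$
Expand $H_A(\phi_1\eta)$ by (B.5). By (B.6), the field $J_A^{\hat\phi_1}\eta$ has covariance at most $\rho\operatorname{Cov}\eta$, so its expected seminorm is at most $\sqrt\rho\,\gamma$. For the other summand, (B.1) and (B.6) give
$$
\mathbb EN(J_A^{\hat\eta}\phi_1)\le V\Big(\sum_ec_e^A\,\mathbb E\hat\eta_e^2\,(\nabla_e\phi_1)^2\Big)^{1/2}\le V\sqrt{\rho p}.
$$

*The term $I_5$.* If $\mathcal E_*(\phi),\mathcal E_*(\psi)\le1$, then $N_\rho(\phi\psi)\le\frac U2\pi(H_A(\phi^2+\psi^2))\le UC_P$ by (B.4). Thus $I_5\le pUC_P$. ∎

### B.3 The isomorphism

We use a stationary form of Dynkin's isomorphism and include its short proof. Fix $s>0$. Let $\zeta$ be exponential with mean $s$, and let $\chi$ have density $x^2$ with respect to the standard normal law. Put
$$
\xi:=\sum_{i\ge1}\frac{g_ie_i}{\sqrt{\lambda_i+1/s}},\qquad Q:=\xi^2-\mathbb E\xi^2 .
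$$
We take $X,\zeta,g,\chi,\xi$ to be independent.

**Lemma B.3.** *As random elements of $\mathbb R^S$,*
$$
2L_\zeta+s(g^2-1)+2\sqrt s\,g\,\xi+Q\ \overset{d}{=}\ s(\chi^2-1)+2\sqrt s\,\chi\,\xi+Q .\tag{B.9}
$$

*Proof.* The field $\varphi:=\sqrt s\,g+\xi$ has density proportional to $\exp(-\frac12\langle\varphi,(s^{-1}-\mathcal L)\varphi\rangle)$, and $\pi(\varphi)=\sqrt s\,g$. For $w\ge0$, Gaussian integration and Lemma A.4 give
$$
\frac{\mathbb E\big[g^2e^{-\langle w,\varphi^2\rangle/2}\big]}{\mathbb E\,e^{-\langle w,\varphi^2\rangle/2}}=\frac1s\big\langle1,(s^{-1}+w-\mathcal L)^{-1}1\big\rangle=\mathbb Ee^{-\langle w,L_\zeta\rangle}.
$$
Thus $2L_\zeta+\varphi^2$ and $(\sqrt s\,\chi+\xi)^2$ have the same Laplace transform. Subtract $\mathbb E\varphi^2$ from both. ∎

We record bounds for the terms in (B.9). We have $\operatorname{Cov}\xi\preceq2\operatorname{Cov}\eta$. By Lemma A.1(iii), we may realize $\sqrt2\,\eta$ as $\xi$ plus an independent centered field, and then $Q=2\,\mathbb E[\eta^2-q\mid\xi]$. Also, $\operatorname{Cov}(H_A\eta)\preceq\operatorname{Cov}\eta$, and $0\le1-H_A1\le\mathbf 1_{A^c}$. Consequently,
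$$
\|N_\rho(Q)\|_{L^p}\le2\|N_\rho(\eta^2-q)\|_{L^p},\qquad
\|N_\rho(\xi)\|_{L^p}\le C(\gamma+\sqrt p\,V),\qquad
N_\rho(1)\le\frac{U\Theta_*}\rho .\tag{B.10}
$$

To pass between $N$ and $N_\rho$, define $w_\rho\ge0$ by $\langle w_\rho,\phi\rangle=\langle\mathbf 1_{A^c},\phi+H_A\phi\rangle$. Since $\phi-H_A\phi$ vanishes on $A$,
$$
|N(\phi)-N_\rho(\phi)|\le U\langle w_\rho,\phi\rangle\quad\text{for }\phi\ge0,\qquad\pi(w_\rho)\le\frac{2\Theta_*}\rho .\tag{B.11}
$$

### B.4 Proof of Theorem 2.1

*Proof of (2.2).* Take $\rho=\tau$ and $s=\tau/p$. On the left of (B.9), the terms added to $2L_\zeta$ are centered and independent of $L_\zeta$. Moreover, $\|\chi\|_{L^{2p}}\le C\sqrt p$. Jensen's inequality, (B.10) and Lemma B.2 therefore give
$$
\|N_\rho(L_\zeta)\|_{L^p}\le C\big\{\sqrt\tau\,(\gamma+\sqrt p\,V)+U(\Theta+pC_P)\big\}.
$$
Let $\alpha(t):=\|N_\rho(L_t)\|_{L^p}$. By stationarity, $\alpha(\tau)\le\alpha(t)+\alpha(\tau-t)$ for $0\le t\le\tau$. The density of $\zeta$ is at least $e^{-p}/\tau$ on $[0,\tau]$. Hence
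$$
\alpha(\tau)\le2\Big(\frac1\tau\int_0^\tau\alpha(t)^p\,dt\Big)^{1/p}\le2e\,\|N_\rho(L_\zeta)\|_{L^p}.
$$

By (B.11), it remains to bound $\langle w_\rho,L_\tau\rangle$. Let $\pi(\phi^2)=1$. Then $\phi^2\le2+2\bar\phi^2$ and $\mathcal E_*(\bar\phi)\le2\mathcal E(\phi)$. The Poincaré inequality and (B.4) give $\langle w_\rho,\bar\phi^2\rangle\le3C_P\mathcal E(\phi)$. Therefore
$$
\langle w_\rho,\phi^2\rangle\le\frac{4\Theta_*}\tau+6C_P\,\mathcal E(\phi).
$$
Lemma A.4, applied to $w_\rho/(6C_P)$, and Markov's inequality yield
$$
\mathbb P\{\langle w_\rho,L_\tau\rangle>4\Theta_*+6C_Pu\}\le e^{-u},\qquad u\ge0 .
$$
Thus $\|\langle w_\rho,L_\tau\rangle\|_{L^p}\le4\Theta_*+6pC_P$, which proves (2.2). ∎

We prove (2.3) by bounding its two terms separately.

*The term $\gamma$.* Integrating the tail bound in (2.1) gives $\pi(\sqrt h)\le2\sqrt\Theta$. Since $\mathbb E\Gamma(x)^2=2h(x)$, we obtain $\gamma\le2U\sqrt{\Theta_*}$. This suffices when $\tau\le\Theta_*$.

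Suppose that $\tau>\Theta_*$. Take $s=\tau$ and $\rho=\epsilon^2\tau$, where $\epsilon\in(0,1)$ will be a small universal constant. Apply $\mathbb EN_\rho$ to both sides of (B.9). Since $\mathbb E|\chi|=2\,\mathbb E|g|$ and $\mathbb E|g|\ge1/2$, the triangle inequality gives
$$
\sqrt\tau\,\mathbb EN_\rho(\xi)\le2\,\mathbb EN_\rho(L_\zeta)+2\,\mathbb EN_\rho(Q)+6\tau N_\rho(1).\tag{B.12}
$$

Because $s\ge C_P$, we have $\operatorname{Cov}\xi\succeq\frac14\operatorname{Cov}\Gamma$, so $\mathbb EN(\xi)\ge\gamma/2$. The field $(I-H_A)\xi$ vanishes on $A$. Its variance at $x$ is at most $2q(x)$, since $I-H_A$ is an $\mathcal E_*$-orthogonal projection. By (B.2), $\pi(\sqrt q\,\mathbf 1_{A^c})\le2\Theta_*/\sqrt\rho$. Hence
$$
\mathbb EN_\rho(\xi)\ge\frac\gamma2-\frac{3U\Theta_*}{\sqrt\rho}.
$$
On the right of (B.12), use (B.10), Lemma B.2 with $p=1$, and $V\le2\gamma$. Use also (B.11) with $\mathbb EL_\zeta=\tau$. We obtain
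$$
\tfrac12\sqrt\tau\,\gamma\le2\,\mathbb EN(L_\zeta)+C\epsilon\sqrt\tau\,\gamma+C\epsilon^{-2}U\Theta_* .
$$
Choosing $\epsilon$ small gives
$$
\sqrt\tau\,\gamma\le C\{\mathbb EN(L_\zeta)+U\Theta_*\}.\tag{B.13}
$$

We now replace $\zeta$ by $\tau$. Let $k_r(x,y):=\sum_ie^{-\lambda_ir}e_i(x)e_i(y)$ be the transition density with respect to $\pi$. We always have $\pi(|k_r(x,\cdot)-1|)\le2$. For $r\ge C_P/2$, the function $\lambda e^{-2\lambda r}$ decreases on $[\lambda_1,\infty)$, so
$$
\pi(|k_r(x,\cdot)-1|)^2\le\sum_{i\ge1}e^{-2\lambda_ir}e_i(x)^2\le h(x)\,\lambda_1e^{-2\lambda_1r}.
$$
It follows that
$$
\mathbb E\int_0^\infty N(k_r(X_0,\cdot))\,dr\le U\big(C_P+2\sqrt{C_P\Theta}\big)\le U\Theta_* .
$$
For $t\le\tau$, the conditional expectation of $L_\tau$ given the path up to time $t$ is $L_t+\int_0^{\tau-t}k_r(X_t,\cdot)\,dr$. Jensen's inequality gives $\mathbb EN(L_t)\le\mathbb EN(L_\tau)+U\Theta_*$. By subadditivity, for every $t\ge0$,
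$$
\mathbb EN(L_t)\le(1+t/\tau)\{\mathbb EN(L_\tau)+U\Theta_*\}.
$$
Averaging over $\zeta$ and using (B.13), we get $\gamma\le C\{\|Z_\tau\|_{\mathcal F,1}+\Delta_1\}$.

*The term $\sqrt p\,V$.* This is a standard moment generating function argument. Fix $f\in\mathcal F$ with $v:=\mathcal V_\pi(f)>0$. Let $\psi$ be the centered solution of $-\mathcal L\psi=\bar f$. Then $\mathcal E(\psi)=v^2/2$ and $\pi(\psi^2)\le C_P^2U^2$. For $0<\theta\le1/(4UC_P)$ and every $\phi$,
$$
\theta\langle\bar f,\phi^2\rangle=2\theta\,\pi(\phi)\,\mathcal E(\psi,\phi)+\theta\langle\bar f,\bar\phi^2\rangle,\qquad|\theta\langle\bar f,\bar\phi^2\rangle|\le\tfrac14\mathcal E(\phi).
$$
The Cauchy–Schwarz inequality gives $\Lambda(\theta\bar f)\le\frac23\theta^2v^2$. The test function proportional to $1+\theta\psi$ gives $\Lambda(\theta\bar f)\ge\frac13\theta^2v^2$. A maximizer $\phi$ has $\mathcal E(\phi)\le\theta U$, so $\pi(\phi)^2\ge3/4$. By Lemma A.4,
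$$
\tfrac34e^{\tau\theta^2v^2/3}\le\mathbb Ee^{\theta\sqrt\tau Z_\tau(f)}\le e^{2\tau\theta^2v^2/3}.
$$

Take $\theta:=\sqrt{6p/\tau}/v$. If $2\theta>1/(4UC_P)$, then $\sqrt p\,v\le20\Delta_p$. Otherwise, $e^{\theta\sqrt\tau Z_\tau(f)}$ has mean at least $\frac34e^{2p}\ge2e^p$ and second moment at most $e^{16p}$. The Paley–Zygmund inequality then gives
$$
\mathbb P\{Z_\tau(f)\ge v\sqrt{p/6}\}\ge\tfrac18e^{-12p}.
$$
Hence $\sqrt p\,v\le C\|Z_\tau(f)\|_{L^p}$. Taking the supremum over $f$ completes the proof of (2.3). ∎

### B.5 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Put $u:=\log(e/\delta)$. Constant functions and functions with $M(f)=\infty$ may be discarded. Let
$$
\mathcal F':=\{f/(M(f)+R_\delta(f)):f\in\mathcal F\}.
$$
For this class, $\Delta_p\le1$ whenever $p\le u$. By Markov's inequality, it suffices to prove $\|Z_\tau\|_{\mathcal F',u}\le C$ in (i), and $\|G\|_{\mathcal F',u}\le C$ in (ii).

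(i) We have $\mathbb P\{\|G\|_{\mathcal F'}>1\}\le\delta\le1/2$. Lemma A.1(ii) gives $\gamma(\mathcal F')\le C$. The tail of a single normal variable gives $\sqrt u\,V(\mathcal F')\le C$. Now apply (2.2).

(ii) Put $m_p:=\|Z_\tau\|_{\mathcal F',p}$, which is finite. Theorem 2.1 provides a universal $C_1\ge2$ such that $m_{2p}\le C_1(m_p+1)$ for $1\le p\le u$. Set
$$
\delta_0:=(2C_1)^{-2},\qquad p:=\frac{\log(1/\delta)}{2\log(2C_1)} .
$$
Then $1\le p\le u\le Cp$. Since $\mathbb P\{\|Z_\tau\|_{\mathcal F'}>1\}\le\delta$, Hölder's inequality gives
$$
m_p\le1+\delta^{1/(2p)}m_{2p}\le1+\tfrac12(m_p+1).
$$
Thus $m_p\le3$. By (2.3), $\gamma(\mathcal F')+\sqrt u\,V(\mathcal F')\le C$, as required. ∎

*Proof of Corollary 2.3.* After enlarging $C$, we may assume that $\delta\le\delta_0$. Let $\mathcal F_0\ni0$ be a finite subset of $\mathcal F$. As in Hu and Simchi-Levi (2026), push $\mu$ forward by a nearest-point map onto $\mathcal F_0$. For $f\in\mathcal F_0$, the new mass of $B_{d_2}(f,2r)$ is at least $\mu(B_{d_2}(f,r))$. The new functional is therefore at most $2\Phi_2(f)$. By Lemma A.3, $M:=C(\Phi_2+v_2\sqrt{\log(e/\delta)})$ is a $\delta$-envelope of $G$ on every finite subset of $\mathcal F$.

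Each set $\{\phi:|\langle\bar f,\phi\rangle|\le M(f)\}$ is closed in the separable space $L^1(\pi)$. The intersection of these sets over $\mathcal F$ thus equals the intersection over a countable subfamily. Hence $M$ is a $\delta$-envelope of $G$ on all of $\mathcal F$, and Theorem 2.2(i) applies. ∎

## Appendix C Proofs in Section 3

*Proof of Theorem 3.1.* Choose $r$ attaining the maximum in (2.1), and put $B:=\{h\ge r\}$. Then $r\,\pi(B)=\Theta$.

(i) Set $\tau:=\varepsilon r$ and $m:=\tau\pi(B)=\varepsilon\Theta$, so that $\tau\ge m\ge32C_P$. Define
$$
\mathcal F:=\{\mathbf 1_D:\ D\subseteq B,\ \langle\mathbf 1_D,h\rangle\le24m\}.
$$
For $\mathbf 1_D\in\mathcal F$, Hölder's inequality gives
$$
|G(\mathbf 1_D)|\le\pi(\mathbf 1_D|\Gamma|)\le(24m)^{3/4}\,\pi(\mathbf 1_B\Gamma^4h^{-3})^{1/4}.
$$
Since $\mathbb E\Gamma(x)^4=12h(x)^2$,
$$
\sqrt\tau\,\gamma(\mathcal F)\le(24m)^{3/4}\Big(\frac{12\tau^2\pi(B)}r\Big)^{1/4}\le24\,\varepsilon^{1/4}m\le\frac m{8K}.\tag{C.1}
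$$

We test $Z_\tau$ on the random set $D:=\{x\in B:T_x\le\tau\}$. Let $\mathcal R(y,x):=\int_0^\infty e^{-t/\tau}k_t(y,x)\,dt$. The strong Markov property gives $\mathcal R(y,x)=\mathbb E_y[e^{-T_x/\tau}]\,\mathcal R(x,x)$. Averaging over $y\sim\pi$ gives $\mathbb E_\pi e^{-T_x/\tau}=\tau/\mathcal R(x,x)$. Since $\tau\ge C_P$, we have $\mathcal R(x,x)\ge h(x)/2$. Therefore
$$
\mathbb P\{T_x\le\tau\}\le\frac{6\tau}{h(x)},\qquad\mathbb E\langle\mathbf 1_D,h\rangle\le6m .
$$
So $\mathbf 1_D\in\mathcal F$ with probability at least $3/4$. On that event, $\tau\pi(D)\le24\varepsilon m\le m/4$.

The time spent in $D$ equals the time spent in $B$. The latter has mean $m$ and variance at most $2C_Pm$. By Chebyshev's inequality, it is at least $m/2$ with probability at least $1-8C_P/m\ge3/4$. On the intersection of the two events, $\sqrt\tau\,\|Z_\tau\|_{\mathcal F}\ge m/4$. Together with (C.1), this proves (i).

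(ii) Take $\mathcal F:=\{f:|f|\le\mathbf 1_B\}$ and $\tau:=r/(16K^2)$. Then
$$
\gamma(\mathcal F)=\mathbb E\,\pi(\mathbf 1_B|\Gamma|)\ge\sqrt r\,\pi(B),\qquad
\mathbb E\|Z_\tau\|_{\mathcal F}=\frac{\mathbb E\,\pi(\mathbf 1_B|L_\tau-\tau|)}{\sqrt\tau}\le2\sqrt\tau\,\pi(B).
$$
Hence $\gamma(\mathcal F)-K\,\mathbb E\|Z_\tau\|_{\mathcal F}\ge\frac12\sqrt r\,\pi(B)=\Theta/(8K\sqrt\tau)$. ∎

*Proof of Corollary 3.2.* The upper bound follows from Corollary 2.3. For the lower bound, let $K>K_*$. Using the prior in the second part of Lemma A.3, we find a universal $C_0\ge1$ such that, for every $\tau$ and every class $\mathcal F\ni0$ of indicators,
$$
\mathbb P\{\|Z_\tau\|_{\mathcal F}\le C_0K\gamma(\mathcal F)+KC_P/\sqrt\tau\}\ge3/4 .
$$
Apply Theorem 3.1(i) with $C_0K$ in place of $K$. Either $\varepsilon\Theta<32C_P$, or the two events intersect and $\varepsilon\Theta\le8KC_P$. In both cases, $\Theta\le CK^5C_P$. ∎

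## Appendix D Proofs in Section 4

*Proof of Theorem 4.2.* We approximate the diffusion by birth-and-death chains, using the classical time-change construction (Stone, 1963; Itô and McKean, 1965).

*Natural scale.* Let $x_0$ be the median of $\pi$, and make the change of variable $y=\int_{x_0}^x2/(a\pi)$, which maps $\mathbb R$ onto $\mathbb R$. Let $\nu$ be the image of $\pi$. In this coordinate the generator is $\frac d{d\nu}\frac d{dy}$, and the Poincaré inequality reads $\operatorname{Var}_\nu(\phi)\le C_P\int(\phi')^2dy$.

For $z>0$, the function $\phi(y)=\min\{y_+,z\}$ has energy $z$ and variance at least $\frac12z^2\nu([z,\infty))$. The same argument applies on the left. Thus
$$
z\,\nu([z,\infty))\le2C_P,\qquad z\,\nu((-\infty,-z])\le2C_P .\tag{D.1}
$$
In particular, $\int\sqrt{|y|}\,d\nu<\infty$. A two-sided standard Brownian motion $\beta$ therefore belongs to $L^1(\nu)$ almost surely. Put $\Gamma:=\sqrt2\,(\beta-\nu(\beta))$. The variance of $\int\bar f\,\Gamma\,d\nu$ is $2\int(\int_y^\infty\bar f\,d\nu)^2dy=\mathcal V_\pi(f)^2$, so this defines a version of $G$.

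*The approximating chains.* Let $S_n:=\{j/n:|j|\le n^2\}$. Let $\kappa_n:\mathbb R\to S_n$ round toward zero, and let $\nu_n$ be the image of $\nu$ under $\kappa_n$. Consider the chain on $S_n$ that is reversible with respect to $\nu_n$ and has conductance $n$ between neighbors. Its Dirichlet form $\mathcal E_n(\phi)$ is the energy of the linear interpolation of $\phi$, extended by constants outside $[-n,n]$.

The measure $\nu_n$ also satisfies (D.1). Lemma A.5 gives $\int(\phi-\phi(0))^2d\nu_n\le8C_P\,\mathcal E_n(\phi)$, so the chain has Poincaré constant at most $8C_P$. By (2.1), its mean hitting times satisfy
$$
h_n(z)=\sup\{(\phi(z)-\nu_n(\phi))^2:\mathcal E_n(\phi)\le1\}\le2|z|+16C_P .
$$
For $r>32C_P$, this gives $\nu_n\{h_n\ge r\}\le\nu_n\{|z|\ge r/4\}\le16C_P/r$. Hence $\Theta_n\le32C_P$.

*Convergence.* The Gaussian field of the $n$th chain is $\Gamma_n=\sqrt2\,(\beta|_{S_n}-\nu_n(\beta))$. Indeed, $\beta|_{S_n}$ has density proportional to $e^{-\mathcal E_n/2}$ on $\{\phi:\phi(0)=0\}$. Since $\int\sqrt{|y-\kappa_n(y)|}\,d\nu\to0$, Minkowski's inequality gives $\Gamma_n\circ\kappa_n\to\Gamma$ in $L^p(\Omega;L^1(\nu))$.

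Let $B$ be a Brownian motion with generator $d^2/dy^2$ and $B_0\sim\nu$. Let $l_t(y)$ be its jointly continuous occupation density. The clock $\mathcal A_t:=\int l_t\,d\nu$ is continuous, strictly increasing and unbounded. The diffusion is the time change of $B$ by this clock, and its occupation density with respect to $\nu$ is $L_\tau=l_{\mathcal A^{-1}(\tau)}$.

Put $\epsilon_n:=B_0-\kappa_n(B_0)$, so that $\epsilon_n\to0$. The stationary $n$th chain is the time change of $B-\epsilon_n$ by
$$
\mathcal A^n_t:=\int l_t(\kappa_n(y)+\epsilon_n)\,\nu(dy).
$$
Its occupation density is $L^n_\tau(z)=l_{t_n}(z+\epsilon_n)$, where $t_n:=\inf\{t:\mathcal A^n_t>\tau\}$. By bounded convergence, $\mathcal A_t^n\to\mathcal A_t$ for every $t$, and so $t_n\to\mathcal A^{-1}(\tau)$. Almost surely, $L^n_\tau\circ\kappa_n\to L_\tau$ pointwise and boundedly, hence in $L^1(\nu)$. All these functions have $L^1(\nu)$ norm $\tau$. The convergence therefore also holds in $L^p(\Omega;L^1(\nu))$.

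*Conclusion.* Let $U(\mathcal F)<\infty$. The seminorm $N(\phi):=\sup_{f\in\mathcal F}|\int\bar f\phi\,d\nu|$ is Lipschitz on $L^1(\nu)$. Let $\mathcal F_n$ consist of the $\nu$-averages of the functions in $\mathcal F$ over the cells of $\kappa_n$. Then $U(\mathcal F_n)\le U(\mathcal F)$. The two suprema for the $n$th chain over $\mathcal F_n$ are $N(L_\tau^n\circ\kappa_n)/\sqrt\tau$ and $N(\Gamma_n\circ\kappa_n)$.

Apply Theorem 2.1 in the form (1.2) and let $n\to\infty$. This gives (1.2), and hence (2.2) and (2.3), with $C_P$ in place of $\Theta$. The arguments in Appendix B.5 use only these inequalities, Lemmas A.1 and A.3, and the separability of $L^1(\pi)$. They apply without change. ∎

*Proof of Corollary 4.3.* Let $f_x:=\mathbf 1_{(-\infty,x]}$ and $\mathcal F:=\{0\}\cup\{f_x:x\in\mathbb R\}$. The standard bound $\mathcal V_\pi(f)^2\le2C_P\operatorname{Var}_\pi(f)$ gives
$$
d_2(f_x,f_y)\le2\sqrt{C_P|F(x)-F(y)|},\qquad v_2(f_x)\le2\sqrt{C_Pw(x)} .
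$$
Let $\mu$ be the law of $f_y$ when $y$ has density proportional to $1/(w\log^2(e/w))$ with respect to $\pi$. For $0<\theta\le4$, the ball around $f_x$ of radius $2\theta\sqrt{C_Pw(x)}$ contains every $f_y$ with $|F(y)-F(x)|\le\theta^2w(x)$. Its mass is therefore at least $c\,\theta^2/\log^2(e/w(x))$. Integrating over $\theta$ gives
$$
\Phi_2(f_x)\le C\sqrt{C_Pw(x)\big(1+\log\log(e/w(x))\big)} .
$$
Insert this bound and $v_1(f_x)\le C_P/\sqrt\tau$ into (4.1), and divide by $\sqrt\tau$. ∎

## References

- Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* 13.
- Adamczak, R., Latała, R. and Meller, R. (2020). Hanson–Wright inequality in Banach spaces. *Ann. Inst. Henri Poincaré Probab. Stat.* 56. Numbering follows arXiv:1811.00353.
- Aeckerle-Willems, C. and Strauch, C. (2021). Concentration of scalar ergodic diffusions and some statistical implications. *Ann. Inst. Henri Poincaré Probab. Stat.* 57.
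- Aldous, D. and Fill, J. (2002). *Reversible Markov Chains and Random Walks on Graphs.* Monograph.
- Ding, J., Lee, J. R. and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Ann. of Math.* 175.
- Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.
- Dynkin, E. B. (1984). Gaussian and non-Gaussian random fields associated with Markov processes. *J. Funct. Anal.* 55.
- Gao, F., Guillin, A. and Wu, L. (2014). Bernstein-type concentration inequalities for symmetric Markov processes. *Theory Probab. Appl.* 58.
- Hu, H. and Simchi-Levi, D. (2026). Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576.
- Itô, K. and McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths.* Springer.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
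- Lezaud, P. (2001). Chernoff and Berry–Esséen inequalities for Markov processes. *ESAIM Probab. Stat.* 5.
- Marcus, M. B. and Rosen, J. (2006). *Markov Processes, Gaussian Processes, and Local Times.* Cambridge University Press.
- Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* 44.
- Rao, S. (2025). Towards a Banach space Chernoff bound for Markov chains via chaining arguments. arXiv:2508.02955.
- Rohde, A. and Strauch, C. (2010). Uniform central limit theorems for multidimensional diffusions. arXiv:1010.3604.
- Stone, C. (1963). Limit theorems for random walks, birth and death processes, and diffusion processes. *Illinois J. Math.* 7.
- Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.
- van der Vaart, A. and van Zanten, H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions. *Ann. Probab.* 33.
- Xu, Y. (2026). Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931.
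- Zhu, J.-X. (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
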